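# A Short Proof of a Corrected Convergence Rate for Debiased Contextual Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Lyu (2025) states that minimizing a cross-fitted, orthogonalized risk gives expected suboptimality at most $C_1a_n^2+C_2a_nr_n+C_3a_ns_n$. Here $a_n$ is the error of the parameter estimator, and $r_n$ and $s_n$ are the relative bias and standard deviation of the moment estimator. **The theorem is false as stated, so it cannot be proved at full strength.** In a fixed Gaussian model that meets all its assumptions, the stated bound is $O(n^{-1})$ while the suboptimality is at least of order $n^{-3/4}$.

We prove instead the bound $C_1a_n^2+(C_2+C_3a_n)(a_nr_n+s_n)$, with the same constants. The proof consists of one Taylor estimate, one identity and the Cauchy–Schwarz inequality. No decision rule can avoid a term of order $s_n$ in general. Under a growth condition, which we verify for the sieve newsvendor model, this term improves to order $s_n^2$. The advertised rate then holds when $r_n=O(1)$ and $s_n=O(a_n)$.

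## 1 Introduction

A decision maker who optimizes against a fitted conditional distribution inherits the errors of the fit. Lyu (2025) proposes to cancel their first-order effect by subtracting an estimated score correction from the model-based risk. Theorem 6.1 of that paper asserts that the suboptimality $\Delta$ of the resulting decision $\hat z$ satisfies

$$\mathbb E[\Delta(\hat z)]\le C_1a_n^2+C_2a_nr_n+C_3a_ns_n. \tag{1}$$

Every term on the right contains $a_n$. If the parameter were estimated exactly, (1) would therefore make the decision optimal however noisy the correction was. But the decision is chosen after the noise has entered the objective, and it responds to that noise.

This paper makes three contributions. First, we disprove (1), both as an inequality and as a rate. Changing the constants or the decision rule does not rescue it.

Second, we give a short, self-contained proof of a corrected theorem. If $\varepsilon_n$ is the root mean squared error of the moment estimator, then

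$$\mathbb E[\Delta(\hat z)]\le C_1a_n^2+C_2\varepsilon_n+C_3a_n\varepsilon_n.$$

The original argument uses a separate expansion lemma, six error terms and a conditional-mean calculation. Keeping the moment error in one piece replaces these with a single pointwise inequality.

Third, the same inequality gives a second-order rate under a growth condition. This covers the newsvendor application with a fixed basis.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the counterexample and the corrected theorem. Section 5 treats the newsvendor problem, and Section 6 concludes. All proofs are in the appendices, and none relies on a result of Lyu (2025).

## 2 Literature Review

**Orthogonal Learning.** The estimator, assumptions and constants studied here are those of Lyu (2025). So is the first-order cancellation, which is Lemma 6.1 there and is reproved below. The underlying use of Neyman orthogonality and cross-fitting follows Chernozhukov et al. (2018). Foster and Syrgkanis (2019) bound excess risk by a higher-order nuisance term plus the error of a second learning stage. Our theorem has the same structure, with moment estimation as the second stage. We know of no earlier correction or alternative proof of (1).

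**Rates in Stochastic Optimization.** Our examples and the growth argument adapt known ideas. Audibert and Tsybakov (2007) show how near-ties govern the rates of plug-in classifiers. Hu et al. (2022) develop this theory for contextual linear optimization, and our counterexample modifies their introductory Gaussian example to make near-ties more frequent. Our lower bound for arbitrary rules uses Le Cam's two-point method (see Tsybakov, 2009, Chapter 2). It is essentially the scalar case of Proposition 3.4 of Yang and Yuan (2026), who also prove fast rates under quadratic growth. The role of a density lower bound in fast newsvendor rates is well known; see Chen and Ma (2024).

## 3 Problem Formulation

### 3.1 The Model-Based Risk

Let $X$ be a covariate, $Y$ an outcome, and $c(z,Y)$ the cost of a decision $z\in\mathcal Z$. For a model $\{P_\theta:\theta\in\Theta\}$ and a loss $\ell$, put

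$$R(z,\theta;x)=\mathbb E_{Y\sim P_\theta}[c(z,Y)],\qquad m(\theta;x)=\mathbb E[\nabla_\theta\ell(Y,\theta)\mid X=x],\qquad \mathcal H=\nabla_\theta m.$$

The parameter $\theta_0(x)$ minimizes $\mathbb E[\ell(Y,\theta)\mid X=x]$. As in Lyu (2025), it is taken to lie in the interior of $\Theta$. We usually omit the argument $x$.

**Definition 3.1 (Suboptimality).** *Let $z_0$ minimize $R(\cdot,\theta_0)$ over $\mathcal Z$. The **suboptimality** of $z$ is $\Delta(z)=R(z,\theta_0)-R(z_0,\theta_0)$.*

### 3.2 The Orthogonalized Decision Rule

**Definition 3.2 (Orthogonalized Rule).** *Let $\lambda^*(z)=\mathcal H(\theta_0)^{-1}\nabla_\theta R(z,\theta_0)$. Given estimators $\hat\theta\in\Theta$, $\hat m$ and $\hat\lambda$, the **orthogonalized rule** $\hat z$ minimizes*

$$\widehat R(z)=R(z,\hat\theta)-\langle\hat\lambda(z),\hat m(\hat\theta)\rangle. \tag{2}$$

Throughout, minimizers are assumed to exist and all quantities to be measurable.

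### 3.3 Sources of Error

At the evaluation point $X$, the three estimation errors are

$$\delta=\hat\theta-\theta_0,\qquad \eta=\sup_{z\in\mathcal Z}\|\hat\lambda(z)-\lambda^*(z)\|,\qquad e=\hat m(\hat\theta)-m(\hat\theta).$$

Expectations are over both the data and $X$. We write $\|U\|_{L_2}=(\mathbb E\|U\|^2)^{1/2}$ and $\varepsilon_n=\|e\|_{L_2}$.

## 4 Theoretical Analysis

### 4.1 Assumptions

The following are Assumptions 6.1–6.7 of Lyu (2025), grouped into three.

**Assumption 4.1 (Regularity).** *The set $\Theta\subset\mathbb R^p$ is compact and convex. Uniformly in all arguments:*

*(i) $\ell$ is $C^2$ in $\theta$, with $\mu I\preceq\nabla_\theta^2\ell\preceq L_\ell I$ for some $\mu>0$.*

*(ii) $R$ is $C^2$ in $\theta$, with $\|\nabla_\theta R\|\le B_R$ and $\|\nabla^2_\theta R\|_{op}\le L_R$.*

*(iii) $\mathcal H$ is $L_m$-Lipschitz in $\theta$, with $\|\mathcal H\|_{op}\le H_{\max}$.*

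*(iv) $\|\lambda^*\|\le B_\lambda$.*

**Assumption 4.2 (Nuisance Rates).** *$\|\delta\|_{L_2}\le a_n$ and $\|\eta\|_{L_2}\le C_\lambda a_n$.*

**Assumption 4.3 (Moment Estimator and Cross-Fitting).** *The point $X$ belongs to one of $K\ge2$ folds of nearly equal size. The estimators are trained on the $N$ observations in the other folds. Let $\bar m$ be the mean of $\hat m$ over the training data, and let $\nu=\hat m-\bar m$. For every function $\theta(\cdot)$ with values in $\Theta$,*

$$\|\bar m(\theta)-m(\theta)\|_{L_2(P_X)}\le r_n\|\theta-\theta_0\|_{L_2(P_X)},\qquad \|\nu(\theta)\|_{L_2}\le s_n.$$

*The second bound also holds at $\theta=\hat\theta$.*

With $L=L_R+B_\lambda L_m$, the constants in (1) are

$$C_1=L+2C_\lambda H_{\max},\qquad C_2=2B_\lambda,\qquad C_3=2C_\lambda.$$

**Remark 4.1 (Conventions).** *We have made explicit three conventions on which the original proof relies. Errors are averaged over the training data, the coefficient bound is uniform in $z$, and the variance bound applies at $\hat\theta$. Uniformity is automatic for the coefficient in Lyu's Algorithm 1 (Remark A.1). The failure of (1) does not depend on these conventions (Section A.1).*

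### 4.2 Failure of the Stated Bound

Let $X$ be uniform on $[0,1]$ and let

$$Y=\beta+g(X)+\xi,$$

where $\xi\sim\mathcal N(0,1)$ is independent of $X$. The function $g:[0,1]\to[0,1]$ is known and $\beta\in[-1,1]$ is unknown. Take

$$P_\theta=\mathcal N(\theta,1),\quad \Theta=[-3,3],\quad \ell(y,\theta)=\tfrac12(y-\theta)^2,\quad \mathcal Z=[-1,1],\quad c(z,y)=zy.$$

Let $W$ be the training average of $Y_j-g(X_j)$, and let $\hat\beta$ be its projection onto $[-1,1]$. Use the estimators

$$\hat\theta(x)=\hat\beta+g(x),\qquad \hat m(\theta;x)=\theta-g(x)-W,\qquad \hat\lambda(z)=z.$$

Thus $\hat\theta$ is the maximum likelihood estimator and $\hat m(\hat\theta)$ is the average score residual. Write $\Phi$ for the standard normal distribution function.

**Proposition 4.1 (Counterexample).** *This model satisfies Assumptions 4.1–4.3 with every constant in the bounds equal to $1$ and with $a_n=r_n=s_n=N^{-1/2}$. The right side of (1) is then $8/N$. However:*

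*(i) If $\beta=0$ and $g(x)=x^q$ for an integer $q\ge2$, then*

$$\mathbb E[\Delta(\hat z)]\ge\frac{2\Phi(-1)}{q+1}\,N^{-\frac12-\frac1{2q}}.$$

*(ii) If $g=0$, every rule $\tilde z$ based on all $n$ observations satisfies*

$$\max_{\beta=\pm n^{-1/2}}\mathbb E_\beta[\Delta(\tilde z)]\ge 2\Phi(-1)\,n^{-1/2}.$$

See Section A.1 for the proof. Since $N\asymp n$, part (i) with $q=2$ refutes the rate in (1) for one fixed distribution. Part (ii) shows that no other rule satisfies (1) throughout the assumed class.

**Remark 4.2 (Where the Original Proof Fails).** *Cross-fitting is invoked in Lyu (2025) to give $T_{3c}=-\langle\lambda^*,\nu\rangle$ mean zero at a fixed decision. Equation (147) there then uses $|\mathbb E T_{3c}|$ where the triangle inequality requires $\mathbb E|T_{3c}|$. In our example, at $z=1$, these equal $0$ and $\sqrt{2/(\pi N)}$ respectively.*

### 4.3 Main Convergence Theorem

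**Theorem 4.1 (Corrected Convergence Rate).** *Under Assumptions 4.1 and 4.2,*

$$\mathbb E[\Delta(\hat z)]\le C_1a_n^2+C_2\varepsilon_n+C_3a_n\varepsilon_n. \tag{3}$$

*If Assumption 4.3 also holds, then $\varepsilon_n\le a_nr_n+s_n$, and hence*

$$\mathbb E[\Delta(\hat z)]\le C_1a_n^2+C_2a_nr_n+C_3a_ns_n+\big(C_2s_n+C_3a_n^2r_n\big). \tag{4}$$

See Section A.2 for the proof.

**Remark 4.3 (Comparison with the Stated Bound).** *The bound (4) exceeds (1) by the two terms in parentheses. The cubic one also arises in the original proof, which discards it as lower order. The essential one is $C_2s_n$, and by Proposition 4.1(ii) it cannot be replaced by $o(s_n)$. If $a_nr_n$ and $s_n$ each bound the whole error $\varepsilon_n$, rather than its bias and noise separately, then (3) gives (1) exactly.*

The noise becomes second order if nearly optimal decisions have nearly equal correction coefficients.

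**Corollary 4.1 (Fast Rate under Growth).** *Suppose Assumptions 4.1–4.3 hold and, for some constant $\kappa$ and all $x$ and $z$,*

$$\|\lambda^*(z)-\lambda^*(z_0)\|^2\le\kappa\,\Delta(z). \tag{5}$$

*Then*

$$\mathbb E[\Delta(\hat z)]\le 2C_1a_n^2+2C_3a_n\varepsilon_n+\kappa\varepsilon_n^2, \tag{6}$$

*which is $O(a_n^2+s_n^2)$ when $r_n=O(1)$. Moreover, any minimizer $\hat z_{\rm plug}$ of $R(\cdot,\hat\theta)$ satisfies*

$$\mathbb E[\Delta(\hat z_{\rm plug})]\le(2L+\kappa H_{\max}^2)\,a_n^2. \tag{7}$$

See Section A.3 for the proof.

**Remark 4.4 (Comparison with the Plug-In Rule).** *Under (5), the advertised rate $O(a_n^2+a_nr_n)$ holds whenever $r_n=O(1)$ and $s_n^2=O(a_n^2+a_nr_n)$. By (7), the plug-in rule attains this rate too, so the rate alone shows no advantage for orthogonalization.*

## 5 Application: The Newsvendor with a Sieve Demand Model

### 5.1 Problem Setup

Let demand lie in a compact interval $\mathcal Y$, and let

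$$c(z,y)=c_u(y-z)^++c_o(z-y)^+,\qquad f(y;\theta)=\exp\big(\theta^\top\mathbf B(y)-A(\theta)\big),\qquad \ell=-\log f,$$

where $c_u,c_o>0$ and $A$ normalizes the density. We take $\mathcal Z=\mathcal Y$, since an order outside $\mathcal Y$ costs more than the nearest endpoint by an amount independent of $y$.

The basis functions are bounded, and $1,B_1,\dots,B_J$ are linearly independent in $L^2(\mathcal Y)$. We leave the constant function out of $\mathbf B$, because it does not change the densities and would make $\mathcal H(\theta)=\operatorname{Cov}_\theta(\mathbf B(Y))$ singular.

On a compact convex $\Theta$, smoothness and compactness give Assumption 4.1 and a bound $f\ge f_{\min}>0$. The constants may depend on the basis.

### 5.2 The Rate for the Newsvendor

**Proposition 5.1 (Growth).** *In this model, (5) holds with $\kappa=(c_u+c_o)/(2\mu f_{\min})$.*

Corollary 4.1 therefore applies. Its term of order $s_n^2$ cannot be dropped, so (1) fails here as well.

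**Proposition 5.2 (Necessity of the Variance Term).** *There is an instance of this model satisfying Assumptions 4.1–4.3 with $a_n=r_n=0$ and $s_n^2=1/(12N)$, for which $\mathbb E[\Delta(\hat z)]\ge s_n^2/4$.*

Both propositions are proved in Appendix B.

## 6 Conclusion

Orthogonalization removes the first-order effect of the parameter error and introduces the moment error in its place. That error costs order $\varepsilon_n$ in general and order $\varepsilon_n^2$ under growth. Cross-fitting does not remove it.

**Future Directions.** We have treated a fixed sieve basis. Rates for a growing basis would require control of how $\mu$, $f_{\min}$ and the other constants depend on $J$.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633.

Chen, Z. and Ma, W. (2024). Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. *arXiv:2409.03505*.

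Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

Foster, D. J. and Syrgkanis, V. (2019). Orthogonal statistical learning. *arXiv:1901.09036*.

Hu, Y., Kallus, N., and Mao, X. (2022). Fast rates for contextual linear optimization. *Management Science*, 68(6):4236–4245.

Lyu, X. (2025). Debiased semi-parametric approach for contextual stochastic optimization: Theory and application to the newsvendor problem. Manuscript, December 2025.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. *arXiv:2611.25007*.

## A General Analysis

### A.1 Proof of Proposition 4.1 (Counterexample)

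*Proof.* **Step 1: Check the assumptions.** Here

$$\theta_0=\beta+g,\qquad R(z,\theta)=z\theta,\qquad m(\theta)=\theta-\theta_0,\qquad \mathcal H=1,\qquad \lambda^*(z)=z=\hat\lambda(z).$$

So $\theta_0$ is interior, $\eta=0$, and all constants may be taken to be $1$. This gives $C_1=4$ and $C_2=C_3=2$.

Since $W\sim\mathcal N(\beta,1/N)$, we have $\bar m=m$ and $\nu=\beta-W$. Also $|\delta|\le|W-\beta|$. The stated rates follow.

**Step 2: Prove (i).** The objective (2) is

$$\widehat R(z)=z\hat\theta-z\big(\hat\theta-g(X)-W\big)=z\,(X^q+W). \tag{8}$$

Almost surely $z_0=-1$. The rule chooses $\hat z=1$ when $W<-X^q$, with suboptimality $2X^q$, and chooses $\hat z=-1$ when $W>-X^q$. Therefore

$$\mathbb E[\Delta(\hat z)]=2\int_0^1x^q\,\Phi(-\sqrt N x^q)\,dx\ \ge\ 2\Phi(-1)\int_0^{N^{-1/(2q)}}x^q\,dx,$$

which is the claimed bound.

**Step 3: Prove (ii).** Put $t=n^{-1/2}$, and let $p_\pm$ be the density of the observations under $\beta=\pm t$. The corresponding suboptimalities are $t(1\pm\tilde z)$. Their expectations sum to

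$$t\int\big[(1+\tilde z)p_++(1-\tilde z)p_-\big]\ \ge\ 2t\int\min(p_+,p_-).$$

Now $p_+>p_-$ exactly when $\sum_iY_i>0$. The last integral is thus

$$\mathbb P_+\Big(\sum_iY_i\le0\Big)+\mathbb P_-\Big(\sum_iY_i>0\Big)=2\Phi(-1).$$

Hence one of the two expectations is at least $2t\Phi(-1)$. □

The conventions of Remark 4.1 play no role in (i). The coefficient is exact, $\nu$ does not depend on $\theta$, and (8) does not involve $\hat\theta$. If the parameter rate is required for every sample, project $W$ onto $[-N^{-1/2},N^{-1/2}]$ instead. The decision is unchanged.

### A.2 Proof of Theorem 4.1 (Corrected Convergence Rate)

*Proof.* **Step 1: Expand the objective.** Fix the data and $X$. The first-order condition at the interior minimizer $\theta_0$ is $m(\theta_0)=0$. (The bounded Hessian of $\ell$ justifies differentiating under the expectation.) Consequently $\|m(\hat\theta)\|\le H_{\max}\|\delta\|$.

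Set $F_z(\theta)=R(z,\theta)-\langle\lambda^*(z),m(\theta)\rangle$. Its gradient $\nabla_\theta R(z,\theta)-\mathcal H(\theta)\lambda^*(z)$ is $L$-Lipschitz and vanishes at $\theta_0$. Since $F_z(\theta_0)=R(z,\theta_0)$, Taylor's formula gives

$$|F_z(\hat\theta)-R(z,\theta_0)|\le \tfrac L2\|\delta\|^2.$$

By (2),

$$\widehat R(z)+\langle\lambda^*(z),e\rangle=F_z(\hat\theta)-\big\langle\hat\lambda(z)-\lambda^*(z),\,m(\hat\theta)+e\big\rangle.$$

For every $z$, the left side therefore differs from $R(z,\theta_0)$ by at most

$$\rho:=\tfrac L2\|\delta\|^2+\eta\big(H_{\max}\|\delta\|+\|e\|\big).$$

**Step 2: Compare the two decisions.** Apply this at $\hat z$ and $z_0$, and use $\widehat R(\hat z)\le\widehat R(z_0)$:

$$\Delta(\hat z)\le2\rho+\big\langle\lambda^*(\hat z)-\lambda^*(z_0),\,e\big\rangle. \tag{9}$$

**Step 3: Take expectations.** By Cauchy–Schwarz, the inner product has expectation at most $2B_\lambda\varepsilon_n=C_2\varepsilon_n$, and

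$$2\,\mathbb E[\rho]\le La_n^2+2C_\lambda a_n(H_{\max}a_n+\varepsilon_n)=C_1a_n^2+C_3a_n\varepsilon_n. \tag{10}$$

This proves (3).

Under Assumption 4.3, $X$ is independent of the training data. The bias bound thus applies to $\hat\theta$ conditionally on those data, and squaring and averaging gives $\|\bar m(\hat\theta)-m(\hat\theta)\|_{L_2}\le a_nr_n$. The triangle inequality then yields $\varepsilon_n\le a_nr_n+s_n$, and (4) follows. □

**Remark A.1 (The Plug-In Coefficient).** *If $\hat\lambda(z)=\mathcal H(\hat\theta)^{-1}\nabla_\theta R(z,\hat\theta)$, then $\hat\lambda(z)-\lambda^*(z)=\mathcal H(\hat\theta)^{-1}\nabla F_z(\hat\theta)$. Hence $\eta\le(L/\mu)\|\delta\|$, and one may take $C_\lambda=L/\mu$.*

### A.3 Proof of Corollary 4.1 (Fast Rate under Growth)

*Proof.* By (5), the inner product in (9) is at most

$$\sqrt{\kappa\Delta(\hat z)}\,\|e\|\le\tfrac12\Delta(\hat z)+\tfrac\kappa2\|e\|^2.$$

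Thus $\Delta(\hat z)\le4\rho+\kappa\|e\|^2$, and (10) gives (6).

This pointwise bound holds for arbitrary $\hat m$ and $\hat\lambda$. The choice $\hat m=0$, $\hat\lambda=\lambda^*$ gives the plug-in rule, with $\eta=0$ and $\|e\|\le H_{\max}\|\delta\|$. This proves (7). □

## B Analysis of the Sieve Model

### B.1 Proof of Proposition 5.1 (Growth)

*Proof.* Put $b=c_u+c_o$, so that $c(z,y)=c_u(y-z)+b(z-y)^+$. Probabilities and moments below are under $P_{\theta_0}$.

**Step 1: Bound the suboptimality from below.** The derivative $\partial_zR(z,\theta_0)=b\,\mathbb P(Y\le z)-c_u$ vanishes at $z_0$ and increases at rate at least $bf_{\min}$. Hence

$$\Delta(z)\ge\tfrac12bf_{\min}(z-z_0)^2.$$

**Step 2: Bound the coefficient difference.** Let $d=\lambda^*(z)-\lambda^*(z_0)$ and $D=c(z,Y)-c(z_0,Y)$. Differentiating the density gives $\nabla_\theta R(z,\theta_0)=\operatorname{Cov}(\mathbf B(Y),c(z,Y))$, so $\mathcal H(\theta_0)d=\operatorname{Cov}(\mathbf B(Y),D)$. Therefore

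$$v:=\operatorname{Var}\big(d^\top\mathbf B(Y)\big)=d^\top\mathcal H(\theta_0)d=\operatorname{Cov}\big(d^\top\mathbf B(Y),D\big)\le\sqrt{v\operatorname{Var}(D)}.$$

The variable $D$ lies in an interval of length $b|z-z_0|$. It follows that

$$\mu\|d\|^2\le v\le\operatorname{Var}(D)\le\frac{b^2(z-z_0)^2}{4}\le\frac{b}{2f_{\min}}\,\Delta(z).\qquad\square$$

### B.2 Proof of Proposition 5.2 (Necessity of the Variance Term)

*Proof.* **Step 1: Construct the instance.** Let $Y$ be uniform on $[0,1]$ and independent of $X$. Take $\mathbf B(y)=y$, $\Theta=[-1,1]$ and $c_u=c_o=1$. Then $\theta_0=0$, $\mathcal H(0)=1/12$ and $\Delta(z)=(z-\frac12)^2$.

Use $\hat\theta=0$, $\hat\lambda=\lambda^*$ and $\hat m(\theta)=A'(\theta)-\bar Y$, where $\bar Y$ is the training mean. Then $a_n=r_n=0$ is admissible. The noise $\nu=\frac12-\bar Y$ satisfies $|\nu|\le\frac12$ and $\mathbb E[\nu^2]=1/(12N)$.

**Step 2: Locate the minimizer.** The coefficient $\lambda^*(z)=12\operatorname{Cov}(Y,|z-Y|)$ has derivative $12(z^2-z)$. Hence

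$$\widehat R'(z)=2z-1+12z(1-z)\nu.$$

This equals $-1$ at $z=0$ and $1$ at $z=1$, so $\hat z$ is interior. Thus $u=\hat z-\frac12$ satisfies $2|u|=(3-12u^2)|\nu|$.

If $|u|\le\frac14$, this gives $|u|\ge|\nu|$. Otherwise $|u|>\frac14\ge|\nu|/2$. In both cases $\Delta(\hat z)=u^2\ge\nu^2/4$, and taking expectations proves the claim. □
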